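\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Maj}{\operatorname{Maj}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}

\title{Reed-Muller codes at extreme rates, by a majority of three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Shpilka and Wigderson proved four decoding results for binary
Reed-Muller codes. The codes achieve capacity for erasures at very low
and at very high rate, they achieve capacity for errors at very low
rate, and at very high rate they correct roughly the square root of
the number of errors that capacity permits. This paper gives a short
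proof of all four. For $m$ variables, with $m$ large, the proof covers
every degree parameter $1\le r\le m/1000$. The original theorems reach
capacity for $r=o(m)$ at low rate, and for $r$ up to about
$\sqrt{m/\log m}$ at high rate.

The three capacity results follow from one estimate: in this range,
the code $RM(m,r)$, of dimension $k$, has at most $2^{4\alpha^2k}$
words of relative weight at most $\alpha$. The estimate comes from
iterating the fact that two derivatives of a function suffice to run a
majority vote among three of its values. The fourth result follows
from the one on high-rate erasures by comparing the ranks of two
matrices.
\end{abstract}

\section{Introduction}

\subsection{Overview}

The Reed-Muller code $RM(m,r)$ consists of the truth tables of the
polynomials of degree at most $r$ in $m$ variables over $\F_2$. Its
minimum distance is poor, yet it withstands random corruptions very
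well. Abbe, Shpilka and Wigderson \cite{ASW} showed this for rates very
close to $0$ and to $1$. In these regimes, achieving capacity means
that the rate, or the redundancy, is optimal up to a factor $1+o(1)$.

Their proof draws on several techniques. At low rate it uses a lemma of
Kaufman, Lovett and Porat \cite{KLP}, which approximates a function of
small weight from many of its higher-order derivatives. At high rate it
uses generalized Hamming weights \cite{Wei}, followed by an argument
that locates the errors one at a time. Later papers reached linear
degrees \cite{SS,BHSS} through a finer analysis of the approximations
of \cite{KLP}.

Our purpose is to show that the smallest case of the approximation
idea is enough. We use two first-order derivatives, and we need only
the average quality of the resulting approximation. Iterating this step
gives one bound on the weight distribution, valid at all weights, which
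serves both channels and both ends of the range of rates.

\subsection{Notation and terminology}

\begin{itemize}
\item We write $n=2^m$ and $k=k(m,r)=\sum_{j\le r}\binom mj$ for the
length and dimension of $RM(m,r)$. Logarithms are binary, and $h$ is
the binary entropy function.
\item For $f:\F_2^m\to\F_2$, let $\wt(f)=\Pr_x[f(x)=1]$. The distance
between $f$ and $y$ is $\wt(f+y)$. The weight distribution and the list
size are
\begin{align*}
W_{m,r}(\alpha)&=|\{f\in RM(m,r):\wt(f)\le\alpha\}|,\\
L_{m,r}(\alpha)&=\max_{y:\F_2^m\to\F_2}
 |\{f\in RM(m,r):\wt(f+y)\le\alpha\}|\ \ge\ W_{m,r}(\alpha).
\end{align*}
\item The vector $u^r\in\F_2^k$ lists the values at $u\in\F_2^m$ of all
monomials of degree at most $r$. These vectors are the columns of the
matrix $E(m,r)$, and $U^r$ is its submatrix on the columns $u\in U$.
\end{itemize}

A code \emph{corrects} a set of erasures if the remaining coordinates
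determine the codeword. It corrects a set of errors if the transmitted
codeword is the unique nearest one to the received word. As in
\cite{ASW}, ``$s$ random erasures'' or ``$s$ random errors'' refers to
a uniformly random set of $s$ coordinates.

\subsection{Our results}

Theorems \ref{thm:bec-low}, \ref{thm:bec-high}, \ref{thm:bsc-low} and
\ref{thm:bsc-high} below imply the four results of \cite{ASW}, which
are Theorems 1.2, 1.4, 1.7 and 1.9 there. In each of them, how large
$m$ must be depends only on $\delta$. We omit $r=0$, where the codes
are the repetition code and its dual.

\subsubsection{Random erasures}

Reed-Muller codes achieve capacity on the binary erasure channel (BEC)
at both extremes.

\begin{thm}[Low rate]\label{thm:bec-low}
Fix $0<\delta<1$, let $m$ be large and let $1\le r\le m/1000$. Then
$RM(m,r)$ corrects $n-\lceil(1+\delta)k\rceil$ random erasures, except
with probability $\exp(-\Omega(\min(\delta,2^{-r})k))$.
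\end{thm}

\begin{thm}[High rate]\label{thm:bec-high}
Fix $0<\delta<1$, let $m$ be large and let $1\le r\le m/1000$. Then
$RM(m,m-r-1)$, whose codimension is $k=k(m,r)$, corrects
$\lfloor(1-\delta)k\rfloor$ random erasures, except with probability
$n^{-\Omega(\delta)}$.
\end{thm}

\subsubsection{Weight distribution}

All four results rest on the following estimate.

\begin{thm}\label{thm:weights}
Let $m$ be larger than an absolute constant and let $1\le r\le m/1000$.
For $0\le\alpha\le1/2$,
\[
W_{m,r}(\alpha)\le 2^{4\alpha^2k}.
\]
\end{thm}

This takes the place of the weight bound in \cite[Theorem 1.5]{ASW}.
That bound is sharper for very small weights. We do not need the extra
precision, and we do not reprove it.

\subsubsection{Random errors}

On the binary symmetric channel (BSC) we obtain capacity at low rate,
and the square-root bound of \cite{ASW} at high rate.

\begin{thm}[Low rate]\label{thm:bsc-low}
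Fix $0<\delta<1$, let $m$ be large and let $1\le r\le m/1000$. Define
$p<1/2$ by $1-h(p)=(1+\delta)k/n$. Then $RM(m,r)$ corrects
$\lceil pn\rceil$ random errors, except with probability
$\exp(-\Omega(\min(\delta,2^{-r})k))$.
\end{thm}

\begin{thm}[High rate]\label{thm:bsc-high}
Fix $0<\delta<1$, let $m$ be large and let $1\le r\le m/1000$. Then
$RM(m,m-2r-2)$ corrects $\lfloor(1-\delta)k(m,r)\rfloor$ random errors,
except with probability $n^{-\Omega(\delta)}$.
\end{thm}

The two high-rate results also appear in \cite{ASW} in a finite-length
form, valid for all degrees but with a number of corruptions that can
be far below $k$. Appendix \ref{app} gives a short, independent proof
of that form.

\subsection{Proof techniques}

\paragraph{The weight bound.}
Let $f$ be a codeword at distance $\alpha<1/2$ from a known word $y$.
If we are told the derivatives of $f$ in directions $a$ and $b$, then
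each of $y(x)$, $y(x+a)$ and $y(x+b)$ gives a guess for $f(x)$. For
random $x,a,b$ the three guesses err independently, so their majority
errs with probability $3\alpha^2-2\alpha^3$. We have thus moved closer
to $f$ at the price of naming two polynomials of lower degree. The
price is low, because $k(m,r-1)$ is much smaller than $k(m,r)$, and
because these polynomials are close to the derivatives of $y$ when
$\alpha$ is small. We repeat the step until $f$ is determined.

\paragraph{The capacity results.}
Sort the codewords by weight. By Theorem \ref{thm:weights}, at capacity
the $i$th one causes a decoding failure with probability at most about
$1/i$, on either channel. The slack $\delta$ then makes the union bound
small. The same ordering bounds the expected number of linear
dependencies among random columns of $E(m,r)$, which settles erasures
at high rate.

\paragraph{From erasures to errors.}
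If $U^r$ has independent columns, then the number of points of $U$ on
any affine hyperplane is the rank of a matrix that can be read from the
syndrome of degree $2r+1$. These numbers determine $U$.

\subsection{Related literature}

\paragraph{Recovery from random corruptions.}
The closest works, besides \cite{ASW}, are those of Sberlo and Shpilka
\cite{SS} and of Bhandari, Harsha, Saptharishi and Srinivasan
\cite{BHSS}. The first proves capacity at low rate for $r\le m/50$ on
the BEC and $r\le m/70$ on the BSC, which are better constants than
ours. The second uses the estimates of the first to treat high-rate
erasures for $r\le\gamma m$, with $\gamma$ a small constant; see also
the refinement by Anthony \cite{Ant}. Thus our decoding theorems are
known, and the contribution is their proof. We take the first-moment
identity \eqref{eq:moment} from \cite{BHSS}. The union bound over
codewords, at a fixed number of errors, follows \cite{Pol,ASW}.

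The reduction from errors to erasures is due to \cite{ASW}. It was
reproved and made efficient by Saptharishi, Shpilka and Volk
\cite{SSV}, and then by Kopparty and Potukuchi \cite{KP}, who treat it
as a tensor decomposition. Our matrices are slices of that tensor, of
which we use only the ranks.

At constant rate, capacity was established in \cite{KKM} for erasures
and in \cite{RP,AS} for errors, and Pfister \cite{Pfi} has recently
simplified the proof. This line of work leaves an additive gap to
capacity, at best $n^{-1/2+o(1)}$ \cite{HKMU}. It does not cover our
range, where the whole rate or redundancy $k/n$ is at most
$n^{-79/80}$.

\paragraph{Weight enumeration.}
Approximating a biased function by a majority of its derivatives is an
idea of Bogdanov and Viola \cite{BV}. It was applied to weights and
list sizes in \cite{KLP}, and combined with a recursion on the weight
in \cite{ASW}. Weights near $1/2$ were studied in \cite{BHL,SS}, and
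our inequality \eqref{eq:rec2} uses the observation of \cite{SS} that
several derivatives are best counted jointly. Reducing errors by
repeated majorities of three goes back to von Neumann \cite{vN}. What
we add is a recursion on the list size that takes one such majority at
a time. It removes the need for higher-order derivatives, for sampling
estimates, and for summation over dyadic ranges of weights.

\subsection{Organization}

Section \ref{sec:prelim} lists the standard facts that we use, and
Section \ref{sec:weights} proves the weight bound. Section
\ref{sec:rank} applies it to random submatrices of $E(m,r)$. Sections
\ref{sec:bec} and \ref{sec:bsc} treat erasures and errors, and Section
\ref{sec:open} raises two questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Reed-Muller codes.}
Every nonzero word of $RM(m,r)$ has weight at least $2^{-r}$. The
matrix $E(m,r)$ generates $RM(m,r)$ and is a parity-check matrix of
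$RM(m,m-r-1)$ \cite{MS}. The derivative $\Delta_af(x)=f(x+a)+f(x)$ is
linear in $f$, maps $RM(m,r)$ into $RM(m,r-1)$, and satisfies
$\wt(\Delta_af)\le2\wt(f)$.

\paragraph{Binomial sums.}
We have $\binom mj/\binom m{j-1}=(m-j+1)/j$ and
$\binom{m-1}j/\binom mj=1-j/m$. Comparing term by term, for
$1\le r\le m/500$,
\begin{equation}\label{eq:ratios}
k(m,r)\ge499\,k(m,r-1),\qquad k(m-1,r)\ge\tfrac{499}{500}\,k(m,r).
\end{equation}
In particular $k\ge4^r$, so $2^{-r}k\ge\sqrt k$. For
$1\le r\le m/1000$ we also have $m<k\le2^{h(1/1000)m}\le n^{1/80}$.

\paragraph{Sampling without replacement.}
We use Serfling's form of Hoeffding's inequality \cite{Ser}. If $n$
numbers in $[0,1]$ have mean $\mu$, and $X$ is the mean of a uniformly
random set of $w\ge1$ of them, then for $\tau>0$,
\begin{equation}\label{eq:serfling}
\Pr[X\ge\mu+\tau]\le\exp\Bigl(-2\tau^2n\cdot\frac{w}{n-w+1}\Bigr).
\end{equation}

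\paragraph{Independent corruptions.}
Our theorems also give vanishing failure probability when the
coordinates are corrupted independently. A subset of a correctable set
is correctable, so it suffices to apply them with $\delta/2$ and use
Chebyshev's inequality. In Theorem \ref{thm:bsc-low} this leaves room
for $\Omega(\delta\sqrt{nk})$ more corruptions, against a standard
deviation of $O(\sqrt n)$. In the other three it leaves room for
$\Omega(\delta k)$, against $O(\sqrt k)$.

\section{Weight distribution of Reed-Muller codes}\label{sec:weights}

Let $\varphi(\alpha)=3\alpha^2-2\alpha^3$. This is the probability that
the majority of three independent Bernoulli$(\alpha)$ bits is $1$, and
it increases with $\alpha$. The following lemma is the main step.

\begin{lemma}\label{lem:rec}
For $1\le r\le m-2$ and $0\le\alpha\le1/2$,
\begin{align}
L_{m,r}(\alpha)&\le n^2\cdot L_{m,r-1}(2\alpha)^2\cdot
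 L_{m,r}(\varphi(\alpha)),\label{eq:rec1}\\
\frac{L_{m,r}(\alpha)}{2^{k(m,r)}}&\le4n^2\cdot
 \frac{L_{m-2,r}(\varphi(\alpha))}{2^{k(m-2,r)}}.\label{eq:rec2}
\end{align}
\end{lemma}

\begin{proof}
Fix $y$, let $f$ be a codeword within distance $\alpha$ of $y$, and put
$e=f+y$. For all $x,a,b\in\F_2^m$,
\[
e(x)+\Delta_ae(x)\,\Delta_be(x)=\Maj\bigl(e(x),e(x+a),e(x+b)\bigr),
\]
because the product is $1$ exactly when $e(x)$ is outvoted. For
independent uniform $x,a,b$, the points $x,x+a,x+b$ are independent and
uniform. Hence for some pair $(a,b)$ the function above has weight at
most $\varphi(\alpha)$. In other words, $f$ is within distance
$\varphi(\alpha)$ of
\[
y'=y+(\Delta_af+\Delta_ay)(\Delta_bf+\Delta_by).
\]
There are $n^2$ pairs. Fix one, and count the codewords $f$ for which
it works. Note that $y'$ depends on $f$ only through $\Delta_af$ and
$\Delta_bf$.

Each of these derivatives lies in $RM(m,r-1)$, within distance
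$2\alpha$ of the corresponding derivative of $y$. So there are at most
$L_{m,r-1}(2\alpha)^2$ possibilities for $y'$, and each leaves at most
$L_{m,r}(\varphi(\alpha))$ possibilities for $f$. This proves
\eqref{eq:rec1}.

For \eqref{eq:rec2}, change basis so that $a$ and $b$ lie in the span
of the last two unit vectors. Write $f=f^*+q$, where $f^*$ collects the
monomials involving $x_{m-1}$ or $x_m$, and $q\in RM(m-2,r)$. There are
$2^{k(m,r)-k(m-2,r)}$ choices of $f^*$, and $f^*$ determines $y'$ since
$\Delta_aq=\Delta_bq=0$. For one of the four settings of
$(x_{m-1},x_m)$, the polynomial $q$ is within distance
$\varphi(\alpha)$ of the restriction of $f^*+y'$. This leaves at most
$4L_{m-2,r}(\varphi(\alpha))$ choices of $q$.
\end{proof}

The first inequality handles weights below $1/4$.

\begin{lemma}\label{lem:small}
If $0\le r\le m/500$ and $0\le\alpha<1/4$, then
$\log L_{m,r}(\alpha)\le\alpha^2k$.
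\end{lemma}

\begin{proof}
Fix $m$. It suffices to consider multiples $\alpha$ of $1/n$, and we
use induction on $r$ and then on $\alpha$. If $2\alpha<2^{-r}$, then
$L_{m,r}(\alpha)=1$ by the minimum distance. So assume
$\alpha\ge2^{-r-1}$, which forces $r\ge2$, and put $k^-=k(m,r-1)$. We
bound the three factors in \eqref{eq:rec1}.
\begin{itemize}
\item By \eqref{eq:ratios}, $k^-\ge4^{r-2}m$. Hence
$\log n^2=2m\le128\alpha^2k^-$.
\item We have $\log L_{m,r-1}(2\alpha)\le64\alpha^2k^-$. This holds by
induction if $\alpha<1/8$. Otherwise it holds because $RM(m,r-1)$ has
only $2^{k^-}$ words.
\item Since $\varphi(\alpha)\le\frac58\alpha$, induction gives
$\log L_{m,r}(\varphi(\alpha))\le\frac{25}{64}\alpha^2k$.
\end{itemize}
As $k^-\le k/499$, we obtain
$\log L_{m,r}(\alpha)\le(\frac{256}{499}+\frac{25}{64})\alpha^2k
\le\alpha^2k$.
\end{proof}

The second inequality brings the remaining weights below $1/4$.

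\begin{proof}[Proof of Theorem \ref{thm:weights}]
By Lemma \ref{lem:small}, and since $\alpha=1/2$ is trivial, assume
$1/4\le\alpha<1/2$. Assume also $r\ge2$, as $W_{m,1}(\alpha)=1$. With
$\rho=1-4\alpha^2$, the claim is that
$W_{m,r}(\alpha)/2^k\le2^{-\rho k}$. At most one of $f$ and $f+1$ has
weight below $1/2$, so we may assume $\rho>1/k$.

Let $t\ge1$ be the number of applications of $\varphi$ needed to bring
$\alpha$ below $1/4$. In terms of the bias $\beta=1-2\alpha$, the map
$\varphi$ is $\beta\mapsto\beta(3-\beta^2)/2$, which multiplies a bias
in $(0,1/2]$ by at least $11/8$. The bias is still at most $1/2$ after
$t-1$ steps, so
\[
\frac1k<\rho=\beta(2-\beta)\le
\min\Bigl\{\frac34,\Bigl(\frac8{11}\Bigr)^{t-1}\Bigr\}
\le\Bigl(\frac78\Bigr)^t.
\]
It follows that $t\le6\log k\le m/4$, and so $r\le(m-2t)/500$. By
\eqref{eq:ratios}, the dimension $k'=k(m-2t,r)$ satisfies
$k'\ge0.99^tk\ge k^{0.9}$.

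Apply \eqref{eq:rec2} $t$ times, and then Lemma \ref{lem:small} in
$m-2t$ variables:
\[
\log\frac{W_{m,r}(\alpha)}{2^k}\le(2m+2)t-\frac{15}{16}k'.
\]
Since $k\ge m^2/2$, the first term is $O(\sqrt k\log k)=o(k')$. For
large $m$ the right side is therefore at most
$-0.9\,k'\le-0.9\cdot0.99^tk\le-(7/8)^tk\le-\rho k$.
\end{proof}

We now put the theorem in the form in which it will be used, keeping
its assumptions on $m$ and $r$. List the codewords as
$f_1=0,f_2,\dots,f_{2^k}$ in order of nondecreasing weight, and let
$\alpha_i=\min(\wt(f_i),1/2)$. Then
\begin{equation}\label{eq:sorted}
2^{-4\alpha_i^2k}\le1/i.
\end{equation}
Indeed, $i\le W_{m,r}(\alpha_i)$ if $\alpha_i<1/2$, and $i\le2^k$
always. Both channels will lead to the function $g$ given by
$g(\alpha)=\alpha/(1-\alpha)$ on $[0,1/2]$ and $g(\alpha)=1$ on
$[1/2,1]$. It satisfies
\begin{equation}\label{eq:g}
1-\alpha\le2^{-g(\alpha)}\quad(0\le\alpha\le1),\qquad
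g(\alpha)=4\alpha^2+(1-2\alpha)^2g(\alpha)\quad(0\le\alpha\le\tfrac12).
\end{equation}
The inequality follows from $2^x\le1+x$ on $[0,1]$, and the identity
from $1-(1-2\alpha)^2=4\alpha(1-\alpha)$.

\begin{corol}\label{cor:sum}
Fix $0<\delta<1$, let $m$ be large and let $1\le r\le m/1000$. Then
\[
\sum_{0\ne f\in RM(m,r)}2^{-(1+\delta)k\,g(\wt(f))}
\le\exp\bigl(-\Omega(\min(\delta,2^{-r})k)\bigr).
\]
\end{corol}

\begin{proof}
Let $\eta=\min(\delta,2^{-r})/4$. For $i\ge2$ we have
$\alpha_i\ge2^{-r}$, and so
\[
(1+\delta)g(\alpha_i)-4\alpha_i^2
=\bigl((1-2\alpha_i)^2+\delta\bigr)g(\alpha_i)\ge\eta.
\]
Here we use $g(\alpha_i)\ge\alpha_i$, keeping the first summand if
$\alpha_i\le1/4$ and the second otherwise. By \eqref{eq:sorted}, the
sum in question is at most
$2^{-\eta k}\sum_{i=2}^{2^k}1/i\le k\,2^{-\eta k}$. The factor $k$ is
negligible, since $\eta k\ge\min(\delta k,\sqrt k)/4$.
\end{proof}

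\section{Random submatrices of $E(m,r)$}\label{sec:rank}

Throughout this section $0<\delta<1$ is fixed, $m$ is large,
$1\le r\le m/1000$, and $U$ is a uniformly random set of $s$ points of
$\F_2^m$.

\subsection{Full column-rank}

\begin{thm}\label{thm:columns}
If $s\le(1-\delta)k$, then the columns of $U^r$ are independent, except
with probability at most $n^{-1/4}+n^{-\delta/3}/\delta$.
\end{thm}

\begin{proof}
We may draw the $s$ points independently. Repeated points give
dependent columns, so conditioning on distinctness can only help. If
the resulting matrix has rank $d$, then exactly $2^{k-d}$ codewords
vanish at all the points. Writing $\beta_i=1-2\wt(f_i)$, we get
\begin{equation}\label{eq:moment}
1+\Pr[d<s]\le\Ex\,2^{s-d}=2^{s-k}\sum_i(1-\wt(f_i))^s
=2^{-k}\sum_i(1+\beta_i)^s.
\end{equation}
The terms with $\beta_i\le n^{-1/3}$ contribute at most
$\exp(kn^{-1/3})\le1+n^{-1/4}$.

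The values of a random codeword are uniform and pairwise independent,
so the average of $\beta_i^2$ is $1/n$. Hence at most $n^{-1/3}2^k$
terms remain, and they come first in our ordering. For each of them,
\eqref{eq:g} and \eqref{eq:sorted} give
\[
1+\beta_i=2(1-\alpha_i)\le2^{1-4\alpha_i^2}\le(2^k/i)^{1/k}.
\]
Their contribution is therefore at most
\[
2^{-k}\sum_{i\le n^{-1/3}2^k}(i/2^k)^{\delta-1}
\le\int_0^{n^{-1/3}}x^{\delta-1}\,dx=\frac{n^{-\delta/3}}{\delta}.
\qedhere
\]
\end{proof}

\subsection{Full row-rank}

\begin{thm}\label{thm:rows}
If $s\ge(1+\delta)k$, then the rows of $U^r$ are independent, except
with probability $\exp(-\Omega(\min(\delta,2^{-r})k))$.
\end{thm}

\begin{proof}
The rows are dependent exactly when a nonzero codeword vanishes on $U$.
By \eqref{eq:g}, a given $f$ does so with probability at most
$(1-\wt(f))^s\le2^{-(1+\delta)k\,g(\wt(f))}$. Apply Corollary
\ref{cor:sum}.
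\end{proof}

\section{Reed-Muller codes for erasures}\label{sec:bec}

\paragraph{Low-rate regime.}
The unerased coordinates $U$ determine a word of $RM(m,r)$ exactly when
$U^r$ has independent rows. So Theorem \ref{thm:bec-low} follows from
Theorem \ref{thm:rows}.

\paragraph{High-rate regime.}
The code $RM(m,m-r-1)=\ker E(m,r)$ corrects the erasure of $U$ exactly
when no nonzero codeword is supported on $U$, that is, when $U^r$ has
independent columns. So Theorem \ref{thm:bec-high} follows from Theorem
\ref{thm:columns}.

\section{Reed-Muller codes for errors}\label{sec:bsc}

\subsection{Low-rate regime}

\begin{proof}[Proof of Theorem \ref{thm:bsc-low}]
Write $\lceil pn\rceil=(1/2-\tau)n$. As $x\to0$ we have
$1-h(1/2-x)\sim2x^2/\ln2$. Thus $1/2-p$ has order $\sqrt{k/n}$, the
rounding is negligible, and
\[
2\tau^2n=(1+\delta+o(1))\,k\ln2.
\]
Decoding fails only if the errors cover at least half of the support of
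some nonzero codeword $f$. Let this support have size $w$. The size of
the overlap has the same distribution if we fix the error set and
choose the $w$ positions at random. So by \eqref{eq:serfling}, the
event has probability at most $\exp(-2\tau^2n\cdot w/(n-w+1))$.

Now $w/(n-w+1)\ge(1-2/n)\,g(w/n)$. This is immediate for $w\le n/2$,
and extends to larger $w$ because the left side increases. For large
$m$, the probability is therefore at most
$2^{-(1+\delta/2)k\,g(\wt(f))}$. Apply Corollary \ref{cor:sum} with
$\delta/2$.
\end{proof}

\subsection{High-rate regime}

It remains to prove the reduction of \cite[Theorem 1.8]{ASW}, which
does not require $r$ to be small.

\begin{thm}\label{thm:reduction}
Let $r\ge0$ and $2r+2\le m$. If $U^r$ has independent columns, then
$RM(m,m-2r-2)$ corrects errors on the set $U$.
\end{thm}

\begin{proof}
Let $V$ be a set with $|V|\le|U|$ and with the same syndrome as $U$
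under $E(m,2r+1)$. That is, every polynomial of degree at most $2r+1$
has the same sum over $U$ as over $V$. We must show that $V=U$.

For an affine function $\ell$, let $U_\ell=\{u\in U:\ell(u)=1\}$, and
define $V_\ell$ likewise. Put $A=(U_\ell)^r$ and $B=(V_\ell)^r$. The
entries of $\ell(x)\,x^r(x^r)^T$ have degree at most $2r+1$ in $x$, so
\[
AA^T=\sum_{u\in U}\ell(u)\,u^r(u^r)^T
=\sum_{v\in V}\ell(v)\,v^r(v^r)^T=BB^T.
\]
Since $A$ is injective and $A^T$ is surjective, the left side has rank
$|U_\ell|$. The right side has rank at most $|V_\ell|$. Hence
$|U_\ell|\le|V_\ell|$, and in the same way
$|U_{1+\ell}|\le|V_{1+\ell}|$. Both are equalities, because
$|V|\le|U|$. Subtracting them gives
$\sum_{u\in U}(-1)^{\ell(u)}=\sum_{v\in V}(-1)^{\ell(v)}$ for every
$\ell$. So the indicator functions of $U$ and $V$ have the same Fourier
transform, and $U=V$.
\end{proof}

Theorem \ref{thm:bsc-high} follows from Theorems \ref{thm:columns} and
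\ref{thm:reduction}.

\section{Future directions and open problems}\label{sec:open}

We chose the constant $1/1000$ to keep the arithmetic short. What is
the largest ratio $r/m$ for which Theorem \ref{thm:weights} holds?
Also, Theorem \ref{thm:bsc-high}, like the original, stops well short
of capacity. Can a recursion such as Lemma \ref{lem:rec} be applied to
errors at high rate directly, without passing through erasures?

\appendix

\section{The finite-length form of the high-rate results}\label{app}

Nothing above depends on this appendix. Taking
$t=\lceil\log(k/\varepsilon)\rceil$ in the next theorem gives Theorems
4.5 and 6.2 of \cite{ASW}, with the logarithm rounded up as in the
proof given there.

\begin{thm}\label{thm:finite}
Let $r\ge0$, $0\le t\le m$ and $0\le s\le k(m-t,r)$ be integers. For
$s$ random points, drawn with or without replacement, the vectors
$u_1^r,\dots,u_s^r$ are independent except with probability at most
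$s2^{-t}$. If $2r+2\le m$, then $RM(m,m-2r-2)$ corrects $s$ random
errors except with probability at most $s2^{-t}$.
\end{thm}

As in \cite{ASW}, we deduce this from a known rank bound
\cite{Wei,KS,BHL}. The splitting step in its proof is standard, and
linear interpolation makes the induction short.

\begin{lemma}\label{lem:rank}
Let $r,d\ge0$ be integers. If $V\subseteq\F_2^m$ and $|V|\ge2^d$, then
$\rank(V^r)\ge k(d,r)$.
\end{lemma}

\begin{proof}
Define $G_r$ on $[1,\infty)$ by $G_r(2^j)=k(j,r)$, interpolating
linearly between consecutive powers of two. Let $r\ge1$. The slope of
$G_r$ on $[2^j,2^{j+1}]$ is $\Pr[\mathrm{Bin}(j,1/2)\le r-1]$, so $G_r$
is increasing and concave. Moreover $G_r(2x)=G_r(x)+G_{r-1}(x)$, by
Pascal's rule at powers of two and by linearity between them.

We show that $\rank(V^r)\ge G_r(|V|)$ by induction on $|V|$. Both sides
equal $1$ if $r=0$ or $|V|=1$. Otherwise, choose an affine function
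$\ell$ for which $A=V\cap\{\ell=0\}$ and $B=V\cap\{\ell=1\}$ have sizes
$a\ge b\ge1$. Consider the polynomials of degree at most $r$ as
functions on $V$, and restrict them to $A$. The image has dimension
$\rank(A^r)$, and the kernel contains $\ell q$ whenever
$\deg q\le r-1$. Hence, by induction and concavity,
\begin{align*}
\rank(V^r)&\ge\rank(A^r)+\rank(B^{r-1})\ge G_r(a)+G_{r-1}(b)\\
&=G_r(a)+G_r(2b)-G_r(b)\ge G_r(a+b).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
As before, we may draw the points independently. For $0\le i<s$, let
$V$ be the set of points $u$ with $u^r$ in the span of
$u_1^r,\dots,u_i^r$. Then $\rank(V^r)\le i<k(m-t,r)$, so $|V|<2^{m-t}$
by Lemma \ref{lem:rank}. Thus $u_{i+1}\in V$ with probability less than
$2^{-t}$. A union bound gives the first claim, and Theorem
\ref{thm:reduction} gives the second.
\end{proof}

\end{document}
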